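# Scaling Exponents of the Peak Age of Information in Random-Access Poisson Networks with Random-Walk Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-form design rules for the age of information (AoI) in large wireless networks often rest on the high-mobility model, in which node positions are redrawn in every slot. For slotted ALOHA with unit buffers, that model predicts that tuning the packet arrival rate keeps the peak AoI linear in the density $\lambda$ for every fixed channel access probability $q$, and that $q=1$ is best. We show that both predictions fail when the links move by random walks. We study an infinite Poisson bipolar network with Rayleigh fading, noise and path-loss exponent $\alpha>2$. Links take independent centered steps of length at most $L$, drawn from a fixed bounded density scaled by $L$. No decoupling of the queues is assumed. Let $\beta=\min\{1,\alpha-2\}$ and $\ell=\ln\lambda+|\ln L|$. For large $\lambda$ and $q\lambda\ge\ell^3$, we prove that, up to powers of $\ell$, the network jams at the arrival rate
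$$\xi_c=\min\{(q\lambda^2)^{-1},\ L^2(q\lambda)^{-2/\beta}\},$$
and that the optimal peak AoI is $1/\xi_c$. For fixed $q$ and $L$, the growth exponent in $\lambda$ is thus $2$ when $\alpha\ge3$ and $2/(\alpha-2)$ when $\alpha<3$. At the arrival rate recommended by the high-mobility model, the peak AoI is at least $\exp(c\lambda^{1/3})$, and the network jams within a number of slots that does not depend on $\lambda$.

## I. Introduction

Vehicles, drones and wearable sensors report their status over a shared spectrum, and a report loses value as it ages. The age of information [2] measures this loss. A basic design question is how fast the AoI grows as devices are added, and which parameters keep that growth slow.

The difficulty is that the queues interact. A transmitter interferes only while it holds a packet, and it holds the packet longer when others interfere. Static Poisson networks have been treated through dominating systems [3] and mean-field approximations [4]. Another approach is the high-mobility model [5], where positions in different slots are independent and the network reduces to a scalar fixed-point equation.

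Sun *et al.* [1] solved the peak AoI optimization in that model for unit buffers. They found that, for each fixed channel access probability $q$, an arrival rate $\xi$ of order $1/\lambda$ gives a peak AoI of order $\lambda$. They also found that joint tuning selects $q=1$, and that the fixed-point equation can have two stable roots. Zhao *et al.* [6] obtained a linear law for age-threshold ALOHA in the same model, and recommended staying out of the bistable region. The fixed-point equation does not say which root a network of nodes moving at finite speed will follow.

Less is known at finite speed. Ramesan and Baccelli [7] proved that a single queue among moving, always active interferers has the same stability condition at every positive speed, and that its delay improves with speed. Jamming is classical for infinite-population ALOHA on one channel [8], and metastability has been studied in a single cell [9]. For lattice particle systems, Durrett and Neuhauser [10] showed that fast stirring can select one of two stable mean-field equilibria. To our knowledge, the dependence of the optimal AoI on density and speed has not been determined for interacting queues.

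In this paper we determine it, up to logarithmic factors, for the network of [1] with centered random walks whose steps are bounded and have a bounded density. The results concern dense networks.

- When $q\lambda$ is at least polylogarithmic, there is a critical scale $\xi_c$ for the arrival rate. A polylogarithmic factor below it, the peak AoI is $(1+o(1))/\xi$. A polylogarithmic factor above it, the peak AoI exceeds every power of $\lambda$. Both statements hold almost surely from every initial state (Theorem 2).
- For fixed $q$ and speed, the optimal peak AoI is $\lambda^{\max\{2,\,2/(\alpha-2)\}+o(1)}$. It is at least $\lambda^{2-o(1)}$ even if the speed grows as a power of $\lambda$ (Theorem 3).
- At fixed speed, linear growth can be attained, but only with $q$ at most polylogarithmically larger than $1/\lambda$. The joint optimum of the high-mobility model jams in a time independent of $\lambda$ (Theorem 1 and Corollary 1).

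The proofs use a block construction and a comparison with oriented percolation [10], [11]. For Poisson systems of random walks, such constructions have been carried out by multi-scale analysis [12], [13]. We work at one scale, by letting a large jammed or clear disc travel at constant speed. That ballistic motion decorrelates a diffusive environment is a familiar idea; see, for example, [14]. The main work lies in estimating the interference at the edge of the disc. We also use Khas'minskii's exponential moment argument [15].

Section II describes the model. Section III gives conditions for jamming and for clearing. Section IV derives and optimizes the peak AoI. Section V discusses the results, and Section VI concludes. The proofs are in the appendices.

## II. System Model and Preliminary Analysis

Transmitters initially form a Poisson point process of density $\lambda$ in $\mathbb R^2$. Transmitter $i$ moves according to
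$$X_i(t+1)=X_i(t)+L\Delta_i(t+1),\tag{1}$$
where $L>0$ is the speed. The steps $\Delta_i(t)$ are i.i.d. copies of a vector $\Delta$ with mean zero, $|\Delta|\le1$, and a bounded density. The uniform law on the unit disc is an example. The receiver $Y_i(t)$ lies at distance $R$ from $X_i(t)$, in a direction drawn uniformly and independently in each slot.

The queues operate as in [1]. A packet arrives at the start of a slot with probability $\xi\in(0,1]$, and is dropped if the unit buffer is occupied. A link holding a packet is called *busy*. It transmits with probability $q\in(0,1]$ and keeps the packet until it succeeds.

### A. Signal-to-Interference-plus-Noise Ratio

The path-loss exponent is $\alpha>2$ and the noise power is $\gamma^{-1}>0$. Rayleigh fading is independent across slots and transmitter–receiver pairs. Decoding requires $\mathrm{SINR}>\theta$. Put
$$K=\theta R^\alpha\gamma^{-1},\qquad w(z)=\ln(1+\theta R^\alpha|z|^{-\alpha}),\qquad \Lambda=\lambda\int_{\mathbb R^2}(1-e^{-w(z)})\,dz.$$
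Thus $\Lambda$ is proportional to $\lambda$; it is written $\lambda cR^2$ in [1].

Given the positions and the set of transmitting links, different links succeed independently. Link $i$ succeeds with probability $\exp\{-K-\sum_jw(X_j-Y_i)\}$, where the sum is over the other transmitting links. We can therefore construct the network from independent variables $a_i(t)$, $e_i(t)$, $\chi_i(t)$ and $E_i(t)$. The first three are Bernoulli with means $\xi$, $q$ and $e^{-K}$, and the last is exponential with mean one. For a set $A$ of links, let
$$I_i(t;A)=\sum_{j\in A\setminus\{i\}}e_j(t)\,w\big(X_j(t)-Y_i(t)\big).\tag{2}$$
Let $B_t$ be the set of busy links in slot $t$, and let $Q_i(t)$ be the queue length at the end of that slot. Then
$$s_i(t)=e_i(t)\,\chi_i(t)\,\mathbf 1\{E_i(t)>I_i(t;B_t)\},\tag{3}$$
$$Q_i(t)=\mathbf 1\{i\in B_t\}(1-s_i(t)),\qquad B_{t+1}=\{i:Q_i(t)=1\text{ or }a_i(t+1)=1\}.\tag{4}$$
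The initial state $B_0$ is arbitrary and may depend on the initial positions.

The recursion is *monotone*. Enlarging $B_0$, adding arrivals or adding a link can only enlarge $B_t$ and decrease $s_i(t)$.

### B. Performance Metric

We add a typical link, labeled $0$, which starts at the origin and obeys the same rules. Its probability of successful transmission is
$$p(t)=P(\mathrm{SINR}_0(t)>\theta)=P(s_0(t)=1)/q.$$
Let $t_n'$ be the slot of its $n$th delivery, and let $T_n$ be the number of slots that this packet spent in the buffer. As in [1, Lemma 2], an age peak is an inter-delivery time plus the preceding service time. The peak AoI is
$$A_p=\limsup_{n\to\infty}\frac1n\sum_{k=2}^{n}\big(t_k'-t_{k-1}'+T_{k-1}\big),\tag{5}$$
with $A_p=\infty$ if there are only finitely many deliveries.

In the high-mobility model with fixed $q$, [1, Theorem 3] gives the optimal rate $\xi\sim e^{-1-K}/\Lambda$ and the optimal peak AoI $A_p\sim e^{1+K}\Lambda$ as $\lambda\to\infty$. The corresponding success probability tends to $e^{-1-K}$.

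Throughout, $c$, $C$ and $\ell_0$ are positive constants depending only on $\alpha,\theta,R,\gamma$ and the law of $\Delta$. Their values may change between occurrences. We write
$$\beta=\min\{1,\alpha-2\},\qquad \xi_c=\min\Big\{\frac1{q\lambda^2},\ \frac{L^2}{(q\lambda)^{2/\beta}}\Big\}.\tag{6}$$
An auxiliary parameter $\ell$ measures the distance from $\xi_c$. Several results assume
$$\ell\ge\max\{\ell_0,\ \ln\lambda+|\ln L|\},\qquad q\lambda\ge\ell^3.\tag{7}$$

## III. Probability of Successful Transmission

We first give a condition under which transmissions almost never succeed. The parameter $\tau$ is the time over which packets accumulate, and $\varrho$ is the distance from which they interfere.

**Lemma 1 (Jamming).** *Let $\ell\ge\ell_0$ and $N=\lceil e^{9\ell/\beta}\rceil$. Suppose that an integer $\tau\in[1,2/\xi]$ and a number $\varrho\ge1$ satisfy $\max\{\lambda\xi,1/q,L,1/L,\tau,\varrho\}\le N$ and*
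$$\Gamma:=q\lambda\xi\tau\,\varrho^{2-\alpha}\min\Big\{1,\ \frac{\varrho/L+q^{-1/2}}{\sqrt\tau}\Big\}\ge\frac{\ell^3}{2}.\tag{8}$$
*Then $p(t)\le e^{-c\ell^2}$ for every initial state and all $t\ge t_0$. Here $t_0$ depends only on $\ell$ and the fixed constants of the model.*

*Proof.* See Appendix C. ∎

In the other direction, a small arrival rate clears even a network that starts full. Let $\rho(t)=P(Q_0(t)=1)$ when all links are initially busy.

**Lemma 2 (Clearing).** *If (7) holds and $\xi\le\ell^{-6/\beta}\xi_c$, then $\rho(t)\le C\ell^{-9}$ for all sufficiently large $t$.*

*Proof.* See Appendix D. ∎

Lemma 1 involves $\lambda$ only through the traffic density $\lambda\xi$. This gives the following result.

**Theorem 1.** *Fix $q\in(0,1]$ and $L,\nu,\varepsilon>0$. There exist $t_0$ and $\lambda_0$ such that, whenever $\lambda\ge\lambda_0$ and $\lambda\xi\ge\nu$, we have $p(t)\le\varepsilon$ for all $t\ge t_0$ and every initial state.*

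*Proof.* See Appendix F. ∎

Theorem 1 applies to the optimal rate of the high-mobility model. At that rate a link generates one packet every $\Theta(\lambda)$ slots. An initially empty dense network therefore jams before most links have generated their first packet.

## IV. Peak Age of Information

The next lemma converts the estimates of Section III into bounds on sample paths.

**Lemma 3.** *Fix $k\ge1$, and let $p_\emptyset(k)$ be the value of $p(k)$ when $B_0=\emptyset$. From every initial state, almost surely,*
$$\max\Big\{\frac1\xi,\ \frac1{q\,p_\emptyset(k)}\Big\}\le A_p\le1+\frac{1+\rho(k)}{\xi(1-\rho(k))}.\tag{9}$$

*Proof.* See Appendix E. ∎

Our main result identifies $\xi_c$ as the critical scale of the arrival rate.

**Theorem 2.** *Assume (7). From every initial state, the following hold almost surely.*

1. *If $\xi\le\ell^{-6/\beta}\xi_c$, then $1/\xi\le A_p\le(1+1/\ell)/\xi$.*
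2. *If $\xi\ge\ell^{6/\beta}\xi_c$, then $A_p\ge e^{c\ell^2}$.*

*Proof.* See Appendix F. ∎

### A. Optimal Tuning of Packet Arrival Rate $\xi$

**Theorem 3.** *Let $\ell=\ln\lambda+|\ln L|$, and assume $\ell\ge\ell_0$ and $q\lambda\ge\ell^3$. Put*
$$\Psi=\frac1{\xi_c}=\max\Big\{q\lambda^2,\ \frac{(q\lambda)^{2/\beta}}{L^2}\Big\}.$$
*Every arrival rate gives $A_p\ge\ell^{-6/\beta}\Psi$ almost surely. The rate $\xi=\ell^{-6/\beta}\xi_c$ gives $A_p\le2\ell^{6/\beta}\Psi$ almost surely. In particular, for fixed $q$ and $L$, the optimal peak AoI as $\lambda\to\infty$ is*
$$A_p^*=\begin{cases}\lambda^{2+o(1)}&\text{if }\alpha\ge3,\\[2pt] \lambda^{\frac{2}{\alpha-2}+o(1)}&\text{if }2<\alpha<3.\end{cases}$$

*Proof.* See Appendix F. ∎

Theorem 3 also gives the value of speed. Up to logarithmic factors, the optimal peak AoI falls as $L^{-2}$ until it reaches $q\lambda^2$, and then stops improving. For fixed $q$, no speed polynomial in $\lambda$ restores linear growth.

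### B. Joint Tuning of $q$ and $\xi$

**Corollary 1.** *Fix $L>0$. The following hold almost surely for large $\lambda$.*

1. *The design $q=1/\Lambda$, $\xi=1$ gives $A_p\le2e^{1+K}\Lambda$.*
2. *Any family of designs with $A_p=O(\lambda)$ has $q=O\big((\ln\lambda)^{6/\beta}/\lambda\big)$.*
3. *If $q$ and $\nu>0$ are fixed and $\xi\ge\nu/\lambda$, then $A_p\ge\exp(c'\lambda^{1/3})$, where $c'>0$ may depend on $q$, $L$ and $\nu$.*

*Proof.* See Appendix F. ∎

Part 1 is the standard formula for a saturated network and is included for comparison. Part 2 shows that reducing $q$ is necessary for linear growth. Part 3 covers the joint optimum of [1, Theorem 4].

## V. Discussions

The following heuristic explains (6). It is not used in the proofs. In an infinite network, arbitrarily large jammed and clear regions eventually appear. The long-run state is decided by which way the boundary between them moves.

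Consider a link at depth $d$ inside a jammed half-plane. It is busy if it has not been served on the clear side since its last arrival, about $1/\xi$ slots ago. Service takes about $1/q$ slots, in which the link travels about $L/\sqrt q$. By the gambler's ruin estimate, the density of busy links is about
$$\lambda\min\{1,\ \sqrt\xi\,(d/L+q^{-1/2})\}.$$
Multiplying by $q$ and integrating against the path loss gives an interference at the boundary of order
$$\lambda\sqrt{q\xi}+q\lambda(\sqrt\xi/L)^\beta.$$
This is of order one when $\xi$ is of order $\xi_c$. The exponent changes at $\alpha=3$ because the busy density grows linearly with depth, and $|z|\,w(z)$ is integrable exactly when $\alpha>3$.

The high-mobility model redistributes all links in every slot, so it has no such boundary. Our results therefore do not contradict the calculations of [1] within that model.

The results remain valid if a new packet replaces the buffered one. Replacement leaves (4) unchanged and can only lower the peaks, while our lower bounds use only the inter-delivery times.

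Some questions remain open. We have not optimized the logarithmic factors, and Theorems 2 and 3 do not cover $q\lambda<\ell^3$. Heavy-tailed or correlated steps may give other exponents. The bound on $t_0$ in Theorem 1 is independent of $\lambda$ but very large, and we make no claim about finite deployments.

## VI. Conclusion

We have found the critical arrival rate and the optimal peak AoI of a dense unit-buffer ALOHA network with bounded random-walk mobility. The results hold up to logarithmic factors whenever $q\lambda$ is at least polylogarithmic. With a fixed access probability and speed, arrival-rate control gives the growth exponent $\max\{2,2/(\alpha-2)\}$. Linear growth requires the access probability to fall almost inversely with the density.

## Appendix A: Preliminary Estimates

Extend all walks and variables to $t\in\mathbb Z$. The trajectories, marked with their variables, form a Poisson process. Denote its intensity measure by $\mu$. Under $\mu$, the position in any slot has measure $\lambda\,dx$. Given that position, the future and the past are independent walks with steps $L\Delta$ and $-L\Delta$. We use the Mecke formula and the generating functional of a Poisson process [16].

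**Lemma 4.** *Let $S_k$ be a walk from $0$ with steps distributed as $\langle\mathbf n,\Delta\rangle$, where $\mathbf n$ is a unit vector. Uniformly in $\mathbf n$, $k\ge1$ and $h>0$:*

- *(a) $P(S_k\ge c_0\sqrt k)\ge c$ for some constant $c_0>0$.*
- *(b) $c\min\{1,h/\sqrt k\}\le P(\max_{j\le k}S_j<h)\le C(h+1)/\sqrt k$.*
- *(c) The sum of $k$ planar steps $L\Delta$ has density at most $C/(L^2k)$.*

*Proof.* The steps of $S$ lie in $[-1,1]$. Their variance is at least $c$, because $\Delta$ has a density.

(a) We have $ES_k^2\ge ck$ and $ES_k^4\le3k^2$. Hölder's inequality gives $ES_k^+=E|S_k|/2\ge c\sqrt k$. Now apply the Paley–Zygmund inequality.

(b) Stop the walk when it leaves $(-a,h)$, where $a=2\sqrt k$. By optional stopping, it leaves downward with probability between $h/(a+1+h)$ and $(h+1)/a$, and its mean exit time is at most $C(h+1)(a+1)$. Markov's inequality gives the upper bound. After a downward exit, Kolmogorov's inequality keeps the walk below $0$ for $k$ more steps with probability at least $3/4$. This gives the lower bound.

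(c) The characteristic function $\varphi$ of $\Delta$ is square integrable. It satisfies $|\varphi(y)|\le e^{-c|y|^2}$ for $|y|\le1$, and $\sup_{|y|\ge1}|\varphi(y)|<1$. Hence $\int|\varphi|^k\le C/k$ for $k\ge2$, and Fourier inversion applies. The case $k=1$ holds by assumption. ∎

The next lemma is a Poisson form of the argument in [15].

**Lemma 5.** *Let $u_1<\dots<u_m$ be slots. Let $h_k\ge0$ be a function of a marked trajectory, determined by its history $\mathcal H_k$ up to slot $u_k$. If $\sum_{l>k}E[h_l\mid\mathcal H_k]\le1/2$ for all $k$, then*
$$E\prod_{\text{links }j}\ \prod_k\big(1+h_k(j)\big)\le\exp\Big\{2\sum_k\int h_k\,d\mu\Big\}.$$

*Proof.* We use the identity $\prod_{l>k}(1+h_l)=1+\sum_{l>k}h_l\prod_{l'>l}(1+h_{l'})$. Backward induction gives $E[\prod_{l>k}(1+h_l)\mid\mathcal H_k]\le2$. The same identity then gives $\int(\prod_k(1+h_k)-1)\,d\mu\le2\sum_k\int h_k\,d\mu$. Apply the generating functional. ∎

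## Appendix B: Moving Zones

In Appendices B–D, $\ell$ is large, $N=\lceil e^{9\ell/\beta}\rceil$, and $\tau$ is a positive integer. We assume $\tau,L,1/L\le N$. Set
$$v=N^{-3},\qquad r=N^{\lceil10/\beta\rceil},\qquad T=r/v,\qquad\eta=3N^{-2}.$$
Then $r\ge N^{10}$, $r^{\alpha-2}\ge N^{10}$ and $\eta\le3L/N$. Every fixed power of $N$ is $e^{O(\ell)}$, and so is absorbed by a factor $e^{-c\ell^2}$.

A *block* is a pair $b=(m,n)\in\mathbb Z^2$ with $m+n$ even. Its center is $x_b=(mr,nr)$. Its slot ranges are
$$U_n=[nT,(n+1)T),\qquad \bar U_n=[(n-1)T,(n+1)T].$$
Thus $n$ indexes both time and the second spatial coordinate. A link *visits* $b$ if its transmitter is within $5r$ of $x_b$ in some slot of $\bar U_n$.

A *route* is a sequence of blocks $(m_n,n)_{n\le0}$ with $m_0=0$ and $|m_n-m_{n-1}|=1$. Let $o(t)$ be the piecewise linear path that passes through $x_{(m_n,n)}$ at time $nT$. Its speed is less than $2v$. The *zone* $Z_t$ is the closed disc of radius $r$ around $o(t)$, and the *depth* of a point is $d_t(x)=r-|x-o(t)|$.

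For each block $b=(m,n)$, there are four possible paths $o$ on $\bar U_n$ through $x_b$, which we call its *local routes*. Their zones stay within $3r$ of $x_b$.

Over $\tau$ slots the zone is almost a fixed half-plane. Let $\mathbf n$ be a unit vector pointing from $x$ toward $o(t)$, chosen arbitrarily if $x=o(t)$. For $u\in[t-\tau,t]$ and $|z|\le L\tau$,
$$d_t(x)+\langle\mathbf n,z\rangle\ge\eta\quad\Longrightarrow\quad x+z\in Z_u.\tag{10}$$
If $|x-o(t)|<r/2$, the conclusion is immediate. Otherwise
$$|x+z-o(t)|\le|x-o(t)|-\langle\mathbf n,z\rangle+|z|^2/r,$$
and (10) follows from $(L\tau)^2/r+2v\tau\le\eta$.

**Lemma 6.** *Define sets of links $\mathcal R_b$ in one of two ways:*

- *(i) $\mathcal R_b$ consists of the links that visit $b$, and $\lambda\le N$;*
- *(ii) $\mathcal R_b$ consists of the links that visit $b$ and have an arrival in $\bar U_n$, and $\lambda\xi\le N$.*

*Let $\mathcal G_b$ be an event determined by the marked trajectories in $\mathcal R_b$, with $P(\mathcal G_b^c)\le e^{-c\ell^2}$. Then, with a smaller constant $c$, every finite set $S$ of blocks satisfies $P(\bigcap_{b\in S}\mathcal G_b^c)\le e^{-c\ell^2|S|}$.*

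*Proof.* Choose $S'\subseteq S$ with $|S'|\ge|S|/900$ whose blocks are at sup-distance at least $30$ from each other.

Suppose that a link is visiting $b$ in a given slot. To visit a block at distance $k\ge30$, it must move at least $(k-10)r$ within $(k+2)T$ slots. We have $r^2/(L^2T)\ge N^5$. By the maximal Hoeffding inequality, the probability that it later visits any such block is at most
$$\sum_{k\ge30}4\exp\Big\{-\frac{(k-10)^2r^2}{4L^2(k+2)T}\Big\}\le e^{-\ell^2}.$$
The same bound holds backward in time.

Let $\mu_0$ be the sum, over $t\in\bar U_n$, of the mean number of links of $\mathcal R_b$ within $5r$ of $x_b$ in slot $t$. In both cases $\mu_0\le N^C$. Call a link *shared* if it belongs to $\mathcal R_b$ for at least two blocks of $S'$. Arrivals are independent of motion, so the mean number of shared links in a given $\mathcal R_b$ is at most $2\mu_0e^{-\ell^2}$.

For a link belonging to at least $j$ of these sets, sum over its earliest visit to one of the corresponding blocks, and apply the strong Markov property $j-1$ times. The mean number of such links is at most $|S'|\mu_0e^{-(j-1)\ell^2}$.

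Let $\Sigma$ count the pairs $(i,b)$ with $b\in S'$ and $i\in\mathcal R_b$ shared. Then
$$Ee^{\ell^2\Sigma/4}\le\exp\Big\{|S'|\mu_0\sum_{j\ge2}e^{j\ell^2/4-(j-1)\ell^2}\Big\}\le e^{|S'|}.$$
Hence $P(\Sigma\ge|S'|/2)\le e^{-c\ell^2|S'|}$.

Let $\mathcal G_b'$ be the event $\mathcal G_b$ evaluated after deleting the shared links. For $b\in S'$ these events depend on disjoint parts of a Poisson process, so they are independent. Each fails with probability at most $P(\mathcal G_b^c)+2\mu_0e^{-\ell^2}$. If $\Sigma<|S'|/2$ and all the $\mathcal G_b$ fail, then at least half of the $\mathcal G_b'$ fail. A union bound over the subsets of $S'$ completes the proof. ∎

**Lemma 7.** *Suppose that blocks are open or closed, and that every finite set $S$ is entirely closed with probability at most $e^{-c\ell^2|S|}$. Then, with probability at least $1-e^{-c\ell^2}$ for a smaller $c$, there is an open route, meaning one whose blocks with $n\le-1$ are all open.*

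*Proof.* This is the usual contour argument [11]. Write $(m,n)=(i-j,-i-j)$, so that each backward step increases $i$ or $j$ by one. If there is no open route, the set of sites reachable from the origin through open sites is finite. Its outer boundary is a dual circuit around the origin, of some length $k\ge4$. There are at most $k3^k$ such circuits.

Half of the edges of the circuit have their outer site immediately to the right or above, and these sites are closed. Each such site accounts for at most two of those edges. The circuit therefore specifies at least $k/4$ closed sites. The failure probability is at most $\sum_{k\ge4}k3^ke^{-c\ell^2k/4}$. ∎

When open routes exist, we always select the leftmost one.

## Appendix C: Proof of Lemma 1

By monotonicity, we may start from the empty state. By stationarity of the trajectories, we may start in slot $-k$ and test a typical link placed at the origin in slot $0$. Until the last step we work without that link.

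*Step 1: A Poisson set of busy links.* Given a route, put $j\in M_t$ if there is a slot $s\in(t-\tau,t]$ such that

- $a_j(s)=1$, and
- $X_j(u)\in Z_u$ for every $u\in[s,t)$ with $e_j(u)=1$.

Such a link must be busy if its attempts inside the zone have all failed. For a deterministic route, membership depends only on the link's own trajectory and marks, and not on $e_j(t)$. The positions of $M_t$ therefore form a Poisson process, whose intensity we write as $\lambda m_t(x)$.

We claim that, at depth $d=d_t(x)\ge0$,
$$m_t(x)\ge c\,\xi\tau\min\Big\{1,\ \frac{d/L+q^{-1/2}}{\sqrt\tau}\Big\}.\tag{11}$$
Let $k_1=\lceil1/(2q)\rceil$ and $S_u=\langle\mathbf n,X(t-u)-x\rangle/L$, with $\mathbf n$ as in (10). Consider three independent events.

1. There is an arrival in $(t-\tau,t]$. Since $\xi\tau\le2$, this has probability at least $c\xi\tau$.
2. We have $e(t-u)=0$ for $1\le u<k_1$. This has probability at least $1/2$.
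3. We have $S_{k_1}\ge c_0\sqrt{k_1}$, and during the next $\tau$ steps $S$ stays above $S_{k_1}-d/L-c_0\sqrt{k_1}/2$. By Lemma 4, this has probability at least $c$ times the minimum in (11).

On the third event, $d+LS_u\ge c_0L/2\ge\eta$ for $k_1\le u\le\tau$. By (10), the link is in the zone in the corresponding slots. The three events together imply membership in $M_t$, which proves (11).

*Step 2: Interference in the zone.* Fix $x\in Z_t$ and $y$ with $|y-x|=R$. The disc of radius $\varrho$ centered at $x+2\varrho\mathbf n$ lies at depth at least $\varrho$. All its points $x'$ satisfy $1-e^{-w(x'-y)}\ge c\varrho^{-\alpha}$.

Let $M_t^Z$ be the links of $M_t$ located in $Z_t$. For an added link $i$ with transmitter $x$ and receiver $y$, (8) and (11) give
$$P\big(E_i(t)>I_i(t;M_t^Z)\big)=\exp\Big\{-q\lambda\int_{Z_t}m_t(x')\big(1-e^{-w(x'-y)}\big)dx'\Big\}\le e^{-c\Gamma}\le e^{-c\ell^3}.\tag{12}$$

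*Step 3: Open blocks.* Use case (ii) of Lemma 6. Call $b=(m,n)$ open if both conditions below hold:

- $|\mathcal R_b|\le e^{\ell^2}$;
- for each local route, each $t\in U_n$ and each $i\in M_t^Z$, we have $E_i(t)\le I_i(t;M_t^Z)$.

Since $M_t^Z\subseteq\mathcal R_b$, this event is determined by $\mathcal R_b$. By Markov's inequality, the Mecke formula and (12), it fails with probability at most
$$N^Ce^{-\ell^2}+4T\lambda\xi\tau\pi r^2e^{-c\ell^3}\le e^{-c\ell^2}.$$
Lemmas 6 and 7 give an open route with probability at least $1-e^{-c\ell^2}$.

*Step 4: Seeds.* Call $b=(m,n)$ a *seed* if $\chi_j(u)=0$ for all $j\in\mathcal R_b$ and $u\in(nT-\tau,nT)$. Openness does not involve the variables $\chi$. Given all other variables, the blocks of the selected route are seeds independently, each with probability at least
$$\pi_0=(1-e^{-K})^{Ne^{\ell^2}}.$$
Except with conditional probability $(1-\pi_0)^{\lfloor k/T\rfloor-1}$, the route has a seed $b=(m,n)$ with $n\le-1$ and $(n-1)T\ge-k$.

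At this seed, $M_{nT}\subseteq B_{nT}$. Indeed, consider a link of $M_{nT}$ and the arrival in its definition. If the link has not attempted since that arrival, it is still busy. Otherwise it attempted inside the zone, so it belongs to $\mathcal R_b$, and all those attempts failed because $\chi=0$.

Now suppose that $M_t\subseteq B_t$ for some $t\in[nT,-1]$. A link of $M_{t+1}$ with no arrival in slot $t+1$ belongs to $M_t$. In slot $t$ it is either silent or inside the zone. In the latter case it fails, because the current block is open. Hence $M_{t+1}\subseteq B_{t+1}$, and by induction $M_0\subseteq B_0$.

Finally, add the typical link. This only enlarges the busy set. The set $M_0$ depends on the route only through $m_{-1}=\pm1$. Applying (12) to both choices gives
$$p(k)\le e^{-c\ell^2}+(1-\pi_0)^{\lfloor k/T\rfloor-1}+2e^{-c\ell^3}.$$
Both $T$ and $\pi_0$ depend only on $\ell$ and the fixed constants. The lemma follows. ∎

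## Appendix D: Proof of Lemma 2

By monotonicity, take $\xi=\ell^{-6/\beta}\xi_c$. Set
$$\tau=\lceil1/\xi\rceil,\quad\kappa=\sqrt\xi/L,\quad J=\lceil\ell^3\rceil,\quad G=\lceil\max\{1/q,L^{-2}\}\rceil+1,\quad H=4JG.$$
By (7), $\lambda,L,1/L\le e^\ell$ and $1/\xi_c\le e^{2\ell/\beta}$, so $\tau\le N$. From (6), $\lambda\sqrt{q\xi}\le\ell^{-3}$ and $q\lambda\kappa^\beta\le\ell^{-3}$. In particular $\kappa\le1$. It follows that
$$q\lambda\sqrt{\xi H}\le C\ell^{-3/2},\qquad\xi H\le C\ell^{-9},\qquad\kappa\le\sqrt{\xi H},\qquad H\le\tau/2.\tag{13}$$

*Step 1: A Poisson set containing the busy links.* Given a route, a *window* of a link is a run of $H$ consecutive slots that it spends in the zone. In this appendix, $M_t$ consists of all links except those that have a window $[s,s+H)\subseteq[t-\tau,t)$ and no arrival in $[s,t]$. For a deterministic route, its positions again form a Poisson process, with intensity $\lambda m_t(x)$.

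Let $\delta(x)$ be the distance from $x$ to $Z_t$. We claim that
$$m_t(x)\le C\min\{1,\kappa\,\delta(x)\}+C\ell\sqrt{\xi H}+e^{-\ell^2/2}.\tag{14}$$
Define the backward walk $S_u$ as in Appendix C. Let $\zeta$ be its first passage time to the level
$$h=(\delta(x)+\eta)/L+\ell\sqrt H.$$
By Lemma 4(b), $P(\zeta>u)\le Ch/\sqrt u$. Hence $E\min\{\zeta,\tau\}\le Ch\sqrt\tau$.

In the $H$ steps after $\zeta$, the walk falls below $S_\zeta-\ell\sqrt H$ with probability at most $e^{-\ell^2/2}$. If it does not, and $\zeta\le\tau/2$, then (10) shows that the slots $t-\zeta-H+1,\dots,t-\zeta$ form a window. The link can then belong to $M_t$ only if it had an arrival in the last $\zeta+H$ slots. Therefore
$$m_t(x)\le P(\zeta>\tau/2)+e^{-\ell^2/2}+\xi\big(E\min\{\zeta,\tau\}+H\big)\le Ch\sqrt\xi+\xi H+e^{-\ell^2/2}.$$
Together with $m_t\le1$, this gives (14).

Let $\tilde w=\alpha(e^{w/\alpha}-1)$. Then $\tilde w(z)\le C\min\{|z|^{-1},|z|^{-\alpha}\}$, so $\tilde w$ is integrable. Moreover,
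$$\int\min\{1,\kappa|z|\}\,\tilde w(z)\,dz\le C\kappa^\beta\ln(e/\kappa)\le C\ell\kappa^\beta.$$
If $y$ is within $R$ of $Z_t$, then $\delta(x)\le|x-y|+R$. By (13) and (14), for large $\ell$,
$$q\lambda\int m_t(x)\,\tilde w(x-y)\,dx\le C\big(\ell^{-2}+\ell^{-1/2}+e^{\ell-\ell^2/2}\big)\le\tfrac14.\tag{15}$$

*Step 2: Service in a window.* Fix a deterministic route. Add a link $i$, and condition on its trajectory and receiver positions. Consider one of its windows. We show that, except with probability $e^{-c\ell^2}$, the window contains a slot $u\notin T\mathbb Z$ with
$$e_i(u)=\chi_i(u)=1,\qquad E_i(u)>1+I_i(u;M_u).\tag{16}$$

Divide the window into $2J$ stretches of length $2G$. The second half of each stretch contains a slot $u\notin T\mathbb Z$ with $e_i(u)=1$ with probability at least $1-1/e$. Except with probability $e^{-cJ}$, we obtain such slots $u_1<\dots<u_J$, spaced at least $G$ apart. Condition on them.

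For $0<a\le1/\alpha$, define
$$h_k(j)=e_j(u_k)\,\mathbf 1\{j\in M_{u_k}\}\big(e^{a\,w(X_j(u_k)-Y_i(u_k))}-1\big).$$
Convexity gives $e^{aw}-1\le a\tilde w$. By (15), $\int h_k\,d\mu\le a/4$. By Lemma 4(c) and $L^2G\ge1$,
$$E[h_l\mid\mathcal H_k]\le\frac{Ca}{l-k}\qquad(l>k).$$
Lemma 5 therefore applies with $a=c/\ln\ell$ for a small constant $c$. It gives
$$P\Big(\sum_{k=1}^JI_i(u_k;M_{u_k})>J\Big)\le e^{-aJ/2}\le e^{-\ell^2}.$$
Outside this event, at least $J/2$ of the slots have $I_i(u_k;M_{u_k})\le2$. In each of them (16) holds independently with probability at least $e^{-K-3}$. This proves the claim.

*Step 3: Distant links.* Let $g(x)=(r+|x|)^{-\alpha}$ and $C_1=6^\alpha\theta R^\alpha$. Let $\mathcal F_b$ be the event that
$$C_1\sum_jg(X_j(t)-x_b)\le1\quad\text{for all }t\in\bar U_n.$$
If $|x-x_b|>5r$ and $|y-x_b|\le4r$, then $w(x-y)\le C_1g(x-x_b)$. So on $\mathcal F_b$, throughout $\bar U_n$, the links that do not visit $b$ contribute at most $1$ to (2) at every receiver within $4r$ of $x_b$.

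We show that every finite set $S$ of blocks satisfies
$$P\Big(\bigcap_{b\in S}\mathcal F_b^c\Big)\le e^{-(\ell^2-1)|S|}.\tag{17}$$
A link moves at most $r$ in $r/L\le T$ slots, and $g$ changes by a factor of at most $2^\alpha$ over that distance. Failure of $\mathcal F_b$ thus implies
$$V_b:=2^\alpha C_1\frac Lr\sum_{u\in\bar U_n}\sum_jg(X_j(u)-x_b)>1.$$
Write $\ell^2\sum_{b\in S}V_b=\sum_j\sum_uf_u(X_j(u))$, which defines the functions $f_u$. Then
$$\lambda\sum_u\int f_u\le C\ell^2|S|\,\lambda\frac Lv\,r^{2-\alpha}\le C\ell^2N^{-5}|S|.$$
Each slot belongs to at most three of the ranges $\bar U_n$. Summing over $m$ gives
$$f_u(x)\le C\ell^2Lr^{-1-\alpha}\big(1+|x^{(2)}-vu|/r\big)^{1-\alpha},$$
where $x^{(2)}$ is the second coordinate.

The walk $X^{(2)}(u)-vu$ has drift $-v$. From any starting point, its expected time in an interval of length $r$ is at most
$$2T+1+\sum_{k>2T}e^{-v^2k/(8L^2)}\le CT,$$
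by Hoeffding's inequality applied from its first entrance. Since $\alpha>2$, we may sum over such intervals. From any position and slot, the expected future sum of $f_u(X(u))$ is then at most $C\ell^2(L/v)r^{-\alpha}\le1/4$.

Apply Lemma 5 with $h_u=e^{f_u}-1\le2f_u$. This gives $E\exp\{\ell^2\sum_{b\in S}V_b\}\le e^{|S|}$, and (17) follows.

*Step 4: Open blocks and seeds.* Use case (i) of Lemma 6. Call $b=(m,n)$ a *seed* if every link $i$ within $2r$ of $x_b$ in slot $nT$ has
$$e_i(nT)=\chi_i(nT)=1,\qquad E_i(nT)>1+\sum_{j\in\mathcal R_b\setminus\{i\}}w\big(X_j(nT)-Y_i(nT)\big).$$
Given all transmitter and receiver positions, this event has an almost surely positive probability $\pi_b$, determined by $\mathcal R_b$. The law of $\pi_b$ does not depend on $b$. Choose $\pi_0>0$ with $P(\pi_b<\pi_0)\le e^{-\ell^2}$.

Let $\mathcal G_b$ be the event that both conditions below hold:

- $\pi_b\ge\pi_0$;
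- for each local route, every window of every link with last slot in $U_n$ contains a slot $u\notin T\mathbb Z$ satisfying (16) with $M_u\cap\mathcal R_b$ in place of $M_u$.

The local route suffices to define this event because $H+\tau\le T$. The event is determined by $\mathcal R_b$. By Step 2 and the Mecke formula,
$$P(\mathcal G_b^c)\le e^{-\ell^2}+4T\lambda\pi r^2e^{-c\ell^2}\le e^{-c\ell^2}.$$

Call $b$ open if $\mathcal G_b\cap\mathcal F_b$ occurs. If all blocks of $S$ are closed, one of the two kinds of event fails on at least half of $S$. Lemma 6, (17) and a union bound over subsets therefore verify the hypothesis of Lemma 7.

Openness does not involve $e$, $\chi$ or $E$ in the slots of $T\mathbb Z$. Given all other variables, the blocks of the selected route are seeds independently, each with probability at least $\pi_0$.

Start the network full in slot $-k$. Let $\Omega_k$ be the event that an open route exists and that the selected one has a seed $b=(m,n)$ with $-k\le nT\le-2T$. For all large $k$, we have $P(\Omega_k^c)\le e^{-c\ell^2}$.

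*Step 5: Induction.* Work on $\Omega_k$ and put $t_*=nT$. The seed and $\mathcal F_b$ ensure that every link within $2r$ of $x_b$ ends slot $t_*$ empty. We show that $B_t\subseteq M_t$ for $t_*<t\le0$.

Assume this for all slots in $(t_*,t)$. By openness and (3), every window contained in $(t_*,t)$ then includes a slot that its link ends empty. Let $j\notin M_t$, with window $[s,s+H)$ and no arrival in $[s,t]$.

- If $s>t_*$, the link is emptied during its window.
- If $s\le t_*$, then $t_*-s<\tau$. In slot $t_*$ the link is within $r+(L+2v)\tau\le2r$ of $x_b$, so it is emptied in that slot.

In both cases no later packet has arrived, so $j\notin B_t$. This completes the induction.

A link located in $[0,1]^2$ in slot $-1$ has the window $[-H,-1]$. On $\Omega_k$, it can have $Q_i(-1)=1$ only if a packet arrived during that window. The Mecke formula and the Cauchy–Schwarz inequality give
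$$\lambda\rho(k-1)\le\lambda\xi H+\sqrt{\lambda+\lambda^2}\;P(\Omega_k^c)^{1/2}.$$
The lemma follows from (13). ∎

## Appendix E: Proof of Lemma 3

Seen from the typical link, the marked trajectories are stationary in time. They are also mixing. To see this, it suffices to consider events that involve a bounded time interval and the links within a bounded distance of the typical link.

Take two such events separated by $t$ slots, and condition on the typical link's trajectory and marks. By Lemma 4(c), the mean number of other links involved in both events is $O(1/t)$. The links involved in only one event form independent Poisson processes. The conditional covariance therefore tends to zero. The two conditional probabilities depend on disjoint sets of the typical link's steps and marks, so they are independent. This proves mixing.

By monotonicity, $s_0(t)$ is at most its value in the network restarted empty in slot $t-k$. Likewise, $Q_0(t)$ is at most its value in the network restarted full in slot $t-k$. Both restarted sequences are stationary and ergodic. If $D(t)$ counts deliveries up to slot $t$, Birkhoff's theorem gives
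$$\limsup_{t\to\infty}\frac{D(t)}t\le q\,p_\emptyset(k),\qquad\limsup_{t\to\infty}\frac1t\sum_{u\le t}Q_0(u)\le\rho(k).$$
The numbers of delivered and accepted packets differ by at most one. The martingale strong law thus gives
$$D(t)=\xi\sum_{u\le t}\big(1-Q_0(u-1)\big)+o(t).$$
Every limit point of $D(t)/t$ therefore lies between $\xi(1-\rho(k))$ and $\min\{\xi,q\,p_\emptyset(k)\}$.

The sum in (5) is at least $t_n'-O(1)$ and at most $t_n'+n+\sum_{u\le t_n'}Q_0(u)+O(1)$. Dividing by $n=D(t_n')$ gives (9). ∎

## Appendix F: Proofs of Theorems 1–3 and Corollary 1

*Proof of Theorem 1.* By monotonicity, take $\xi=\nu/\lambda$. Set $\varrho=1$ and $\tau=\lceil(\ell^3/(q\nu))^2\rceil$. Then $\Gamma\ge q\nu\sqrt\tau\ge\ell^3$. Choose $\ell\ge\ell_0$ so large that $e^{-c\ell^2}\le\varepsilon$ and $\nu,1/q,L,1/L,\tau\le N$. This choice does not depend on $\lambda$. For large $\lambda$ we have $\tau\le2/\xi$, and Lemma 1 applies. ∎

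*Proof of Theorem 2.* Part 1 follows from Lemmas 2 and 3, since $\xi\le C\ell^{-9}$ by (13).

For part 2, Lemma 3 shows that it suffices to bound $p_\emptyset(k)$ for large $k$. By monotonicity, take $\xi=\ell^{6/\beta}\xi_c\le1$. With $\tau=\lceil1/\xi\rceil$ and $\kappa=\sqrt\xi/L$,
$$\Gamma\ge\frac{q\lambda}{\sqrt2}\,\varrho^{2-\alpha}\min\big\{1,\ \kappa\varrho+\sqrt{\xi/q}\big\}.$$
If $\xi_c=1/(q\lambda^2)$, choose $\varrho=1$. Then $\sqrt2\,\Gamma\ge\min\{q\lambda,\ell^{3/\beta}\}\ge\ell^3$.

Otherwise $q\lambda\kappa^\beta=\ell^3$, and $\kappa\le1$ by (7). Choose $\varrho=1$ if $\alpha\ge3$, and $\varrho=1/\kappa$ if $\alpha<3$. In both cases $\sqrt2\,\Gamma\ge q\lambda\kappa^\beta=\ell^3$.

By (7), the quantities $\lambda\xi$, $1/q$, $L$ and $1/L$ are at most $e^\ell$. Also $\tau\le2e^{2\ell/\beta}$ and $\varrho\le e^{\ell/\beta}$. All hypotheses of Lemma 1 hold, which proves part 2. ∎

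*Proof of Theorem 3.* The upper bound is part 1 of Theorem 2. If $\xi\le\ell^{6/\beta}\xi_c$, then $A_p\ge1/\xi\ge\ell^{-6/\beta}\Psi$ by Lemma 3. For larger $\xi$, part 2 of Theorem 2 gives $A_p\ge e^{c\ell^2}\ge e^{2\ell/\beta}\ge\Psi$. ∎

*Proof of Corollary 1.* When $\xi=1$, all links are busy in every slot $t\ge1$, so $\rho(k)=1-qe^{-q\Lambda-K}$. Substituting this and $q=1/\Lambda$ in (9) gives part 1.

For part 2, let $\ell=\ln\lambda+|\ln L|$. Either $q\lambda<\ell^3$, or Theorem 3 gives $q\lambda^2\le\ell^{6/\beta}A_p$. Both alternatives give the stated bound on $q$.

For part 3, take $\ell=c_1\lambda^{1/6}$, with $c_1>0$ small in terms of $q$, $L$ and $\nu$. Then (7) holds for large $\lambda$, and
$$\ell^{6/\beta}\xi_c\le c_1^{6/\beta}L^2q^{-2/\beta}\lambda^{-1/\beta}\le\nu/\lambda.$$
Part 2 of Theorem 2 now applies. ∎
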